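# When bagging turns weak consistency into strong consistency: exact sampling rates and a counterexample for Breiman's forest

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article we determine when the sampling step of a random forest is enough, by itself, to turn weak consistency into strong consistency. Each observation enters a bag with probability $q_n$. For arbitrary rates we give necessary and sufficient conditions under which every weakly consistent base rule becomes strongly consistent. For voting or median aggregation with nonincreasing rates, the condition is $q_n=O(1/\log n)$. If the expected bag size is kept at powers of two, the rate can be raised to order $1/\log\log n$, and no schedule allows a larger order. For mean aggregation of unbounded regressors, $q_n=n^{-\alpha}$ works exactly when $\alpha>1/3$. Both logarithmic thresholds are already sharp for ordinary CART trees. In particular, there is a noiseless problem on which Breiman's bootstrap forest with depth-limited trees is weakly consistent, while almost surely its error is nearly $1/2$ or more for infinitely many sample sizes.

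## 1. Introduction

A random forest [1] grows decision trees on random bags of the data and combines their predictions. It is weakly consistent if its expected risk tends to the minimum possible value. It is strongly consistent if the risk itself converges to that value along almost every data sequence. A user who collects one growing data set needs the second property, whereas most theorems about forests give the first.

Chen and Wang [2] set out to strengthen weakly consistent forests into strongly consistent ones. They change the tree-building rule and the leaf-size condition, and they draw bags by keeping each observation with a probability $q_n$, which they set to $1-1/e$. Their work raises two questions. Can a standard forest really be weakly but not strongly consistent? And can a suitable $q_n$ close the gap for all base rules at once, with no change to the trees?

We answer both questions affirmatively and find the exact rates. The results are summarized in Table 1.

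**Table 1.** When bagging makes every weakly consistent base rule strongly consistent, assuming $nq_n\to\infty$.

| Aggregation | Sampling rates | Necessary and sufficient condition |
|---|---|---|
| Vote or median | arbitrary | (3.1) |
| Vote or median | nonincreasing | $q_n=O(1/\log n)$ |
| Vote or median | $nq_n$ a power of two | (3.2), with threshold $1/\log\log n$ |
| Mean | arbitrary | (4.1) |
| Mean | $q_n=n^{-\alpha}$, $0\le\alpha<1$ | $\alpha>1/3$ |

The second and third conditions remain necessary when the base rules are restricted to CART trees. A constant sampling rate is never enough, and neither is the bootstrap.

## 2. Related work

Biau, Devroye and Lugosi [3] studied the sampling scheme used here and showed that it preserves weak consistency when $nq_n\to\infty$. Lemma 3.2 of [2] states the corresponding preservation of strong consistency. Neither statement improves the mode of convergence. Weak consistency is known for many tree and forest constructions [3–7].

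Strong consistency has been obtained for particular classes of rules. For histogram, kernel and nearest neighbor rules, see [8,9] and the work of Hansmann, Kohler and Walk [10]. Bladt and Lemvig [11] recently proved almost sure pointwise convergence for honest trees and forests under regularity conditions. Our positive results assume nothing about how the base rule uses its sample.

Bagged rules are U-statistics of growing order [12,13], and bagging stabilizes arbitrary bounded rules [14]. We use Hoeffding's block representation [15] and the reverse martingale property of U-statistics [16]. The sufficiency of $q_n=O(1/\log n)$ is a short consequence of Hoeffding's method. What is new is the exact conditions and the constructions showing that they cannot be relaxed. Median aggregation of bags is Bühlmann's "bragging" [17], and the use of medians to raise confidence goes back to Nemirovski and Yudin [18].

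Greedy trees can be distracted by an endless sequence of small regions with alternating labels. This idea was used in [3] to disprove universal weak consistency, and we borrow it. We add rare exact ties between splits, which restore weak consistency without restoring strong consistency. We know of no earlier separation of the two notions for CART forests.

Section 3 treats classification, Section 4 treats regression, and Section 5 treats Breiman's forest. Section 6 concludes. All proofs are in the appendix.

## 3. Classification

### 3.1 Training sample sampling

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be i.i.d. copies of $(X,Y)\in\mathbb R^D\times\{1,\dots,K\}$, where $K\ge2$, and let $D_n=(Z_1,\dots,Z_n)$. A *base rule* is a measurable classifier $g_l$ for every sample size $l\ge0$. It may be randomized, and its tuning may depend on $l$.

A *bag* keeps each observation of $D_n$ independently with probability $q_n\in(0,1]$ and lists the kept observations in random order. Throughout, we assume
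$$m_n:=nq_n\to\infty .$$
The ensemble applies the base rule to $M_n$ conditionally independent bags and takes a plurality vote. We allow $M_n=\infty$, in which case the vote shares are conditional probabilities given $D_n$.

### 3.2 The rate condition

The bag size fluctuates by about $\sqrt{m_n}$, so we group the sample sizes into *windows* according to $\lfloor\sqrt{m_n}\rfloor$. For $j\ge1$ put
$$r_j=\min\{1/q_n:\ j\le\sqrt{m_n}<j+1\},$$
with $r_j=\infty$ for an empty window. Every window is finite. Our condition is
$$\sum_j e^{-cr_j}<\infty\quad\text{for some }c>0. \tag{3.1}$$
We also use a coarser condition. With $\rho_i=\min\{1/q_n:2^i\le n<2^{i+1}\}$, it reads
$$\sum_i e^{-c\rho_i}<\infty\quad\text{for some }c>0. \tag{3.2}$$
Condition (3.2) holds if $q_n\log\log n$ is bounded, and fails if $q_n\log\log n\to\infty$.

### 3.3 Strong consistency of the bagged classifier

**Definition 3.1.** Let $L_n$ be the error probability of a classifier given $D_n$, and let $L^*$ be the Bayes risk. The classifier is *weakly consistent* if $EL_n\to L^*$, and *strongly consistent* if $L_n\to L^*$ almost surely. Either property is *universal* if it holds for all distributions.

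As in [2], $L_n$ averages over the randomness of the algorithm. We call the error conditional on that randomness as well the *realized* error.

Let $b_n$ be the mass function of $\mathrm{Bin}(n,q_n)$. Let $\pi_j$ be the equal mixture of the Poisson laws with means $j^2$ and $(j+1)^2$.

**Lemma 3.1.** There is an absolute constant $C_0$ such that $b_n(l)\le C_0\pi_j(l)$ for all $l$, whenever $n$ lies in window $j$ and $q_n\le1/2$.

**Lemma 3.2.** Let $V_n$ be the average of a kernel $h$ over all ordered $l$-tuples of distinct observations in $D_n$, and let $\nu\ge l\ge1$.

(a) If $0\le h\le1$ and $Eh=\delta$, then $P(\sup_{n\ge\nu}V_n>\varepsilon)\le(2\delta^\varepsilon)^{\lfloor\nu/l\rfloor}$.

(b) If $h$ takes values in a separable Hilbert space, then $E\sup_{n\ge\nu}\|V_n-Eh\|^2\le 8(l/\nu)E\|h\|^2$.

Lemma 3.1 lets one statistic stand in for a whole window. Lemma 3.2, which is classical, controls that statistic at all later sample sizes. Together they give a strong law for bags.

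**Lemma 3.3.** Assume (3.1). Let $\varphi_l\in[0,1]$ be a possibly randomized function of a sample of size $l$, with $E\varphi_l(D_l)\to0$. Then $E[\varphi(\mathrm{bag})\mid D_n]\to0$ almost surely. If $\liminf M_n/\log n>0$, the average of $\varphi$ over the $M_n$ bags also tends to zero almost surely.

The next lemma is used in the opposite direction.

**Lemma 3.4.** Let $A_j$ be disjoint measurable sets. Let $E_j$ be the event that at least $u_j$ of $Z_1,\dots,Z_{n_j}$ lie in $A_j$. If $\sum_jP(E_j)=\infty$, then almost surely infinitely many $E_j$ occur.

**Theorem 3.1.** The following are equivalent.

1. Condition (3.1) holds.
2. For every distribution, every base rule weakly consistent for it, and every sequence $M_n$, the bagged classifier is strongly consistent.
3. For some sequence $M_n$, bagging turns every weakly universally consistent rule into a strongly universally consistent one.

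Under (3.1), the realized error in statement 2 also tends to $L^*$ almost surely if $\liminf M_n/\log n>0$.

If (3.1) fails, there are a weakly universally consistent base rule and a distribution with $L^*=0$ for which $\limsup L_n=1$ almost surely, for every $M_n$.

**Corollary 3.1.**

(a) The bound $q_n=O(1/\log n)$ implies (3.1). For nonincreasing $q_n$ it is equivalent to (3.1).

(b) If $m_n$ is a power of two for all large $n$, then (3.2) implies (3.1).

For example, let $m_n$ be the largest power of two below $n/\log\log n$. With this schedule, any weak consistency theorem for a single tree becomes a strong consistency theorem for the forest, under the same hypotheses.

## 4. Regression

### 4.1 Aggregation

Now let $Y$ be real with $EY^2<\infty$. Write $f(x)=E[Y\mid X=x]$, and let $\|\cdot\|$ be the $L^2$ norm for the law of $X$. A base regressor $f_l$ is applied to the bags as before. Unless stated otherwise, $M_n=\infty$ in this section. The ensemble predicts the conditional mean, or the lower conditional median, of a member's prediction given $D_n$.

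### 4.2 Strong consistency of the bagged regressor

**Definition 4.1.** A regressor $f_n$ is *weakly consistent* if the numbers $E\|f_n-f\|^2$ are finite and tend to zero. It is *strongly consistent* if $E[\|f_n-f\|^2\mid D_n]\to0$ almost surely. Universality refers to all distributions with $EY^2<\infty$.

**Theorem 4.1.** Median aggregation makes every weakly consistent regressor strongly consistent if and only if (3.1) holds. Under (3.1), the realized risk also tends to zero almost surely for finite ensembles with $\liminf M_n/\log n>0$.

The mean behaves differently, because a few bags with very large predictions can move it.

**Theorem 4.2.** Mean aggregation makes every weakly consistent regressor strongly consistent if and only if
$$\sum_j 1/r_j<\infty. \tag{4.1}$$
Under (4.1), it is enough that $\sup_lE\|f_l-f\|^2<\infty$ and that the ensemble itself is weakly consistent.

In both theorems the counterexample can be taken weakly universally consistent. The last sentence of Theorem 4.2 allows members that are individually inconsistent, such as fully grown trees.

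For $q_n=n^{-\alpha}$ we have $r_j\asymp j^{2\alpha/(1-\alpha)}$. Hence (4.1) holds exactly when $\alpha>1/3$.

## 5. Breiman's forest

The base rules used to prove necessity above are artificial. We now show that the obstruction is present for ordinary greedy trees.

### 5.1 The trees

The labels are $\pm1$. A tree grown on $l$ points, counted with multiplicity, has a depth limit $d(l)$ and a minimum leaf size $\kappa(l)$. A cut is *admissible* if it leaves at least $\kappa(l)$ points on each side. A node is a leaf if it is pure, lies at depth $d(l)$, or has no admissible cut.

Every other node draws $m_{\rm try}$ of the $D$ features without replacement, redrawing if none of them has an admissible cut. It then takes an admissible cut on the drawn features with the largest Gini reduction. Ties may be broken in any way. Leaves predict by majority.

For a measure $Q$ and a cut of a node $R$ into $A$ and $B$, define the *gain*
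$$H_Q=|\bar y_A-\bar y_B|\sqrt{\frac{Q(A)Q(B)}{Q(R)}}=\big|E_Q[Y-\bar y_R;A]\big|\sqrt{\frac1{Q(A)}+\frac1{Q(B)}}, \tag{5.1}$$
where $\bar y$ denotes the mean label under $Q$. Within a node, both the Gini reduction and the variance reduction are proportional to $H_Q^2$, with $Q$ the empirical measure of the bag. Regression trees therefore have the same cuts.

### 5.2 A family of distributions

Fix $D\ge3$ and $0<\eta\le1/200$. Put $w_k=\eta/k^2$ and $\sigma_k=\eta w_k^{3/2}$. Let $T\in\{1,2,\dots,\infty\}$ satisfy
$$P(T=2k-1)=2w_k,\qquad P(T=2k)=w_k .$$
We call $\{T=t\}$ *item* $t$ and $\{T=\infty\}$ the *core*. The core has mass at least $1-5\eta$. Write $R_t=\{T\ge t\}$ and $W_t=P(R_t)$. The features and label are
$$X^{(1)},X^{(2)}\in\{-1,1\},\qquad X^{(3)}=\dots=X^{(D)}=1/T,\qquad Y=X^{(1)}X^{(2)} .$$
Thus $L^*=0$.

The law of the two signs given $T$ is determined by three means. Given numbers $\tau_k\in[0,1]$, define $P=P_\tau$ by requiring, for $t\in\{2k-1,2k\}$,
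$$E[X^{(1)};T=t]=0,\qquad E[Y-\eta;T=t]=(-1)^t\sigma_k,$$
$$E[X^{(2)};T=t]=(-1)^t\tau_k\,\eta w_k\sqrt{W_{2k+1}} .$$
On the core, all three expectations are zero. Each pair of signs then has conditional probability at least $1/5$.

The *head cut* of $R_t$ separates item $t$ from $R_{t+1}$. Let $h_t$ be its gain under $P$. Let $|Q-P|$ be the largest discrepancy between $Q$ and $P$ on sets that fix both signs and restrict $T$ to an interval.

**Lemma 5.1.** Let $k=\lceil t/2\rceil$. In the node $R_t$ the following hold.

(a) $\eta w_k/2\le h_t\le\eta w_k$.

(b) The cut on $X^{(1)}$ has gain $\tau_kh_t$ if $t$ is even, and gain $0$ if $t$ is odd.

(c) Every cut other than this one and the head cut has gain at most $0.83\,h_t$.

(d) There is $c_\eta>0$ such that, if $Q$ is supported on the support of $P$ and $|Q-P|\le c_\eta k^{-3}$, then replacing $P$ by $Q$ changes each gain by at most $h_t/100$.

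So the tree removes items one at a time. It learns the core only after cutting on $X^{(1)}$, and at every $k$ with $\tau_k=1$ that cut ties with the head cut.

### 5.3 Weak consistency without strong consistency

**Theorem 5.1.** Let $D\ge3$ and $\varepsilon>0$. Suppose that the bags are ordinary bootstrap samples, or are drawn with rates that violate (3.2). Then there is a distribution with $L^*=0$ that has the following property. Take $\kappa=1$, any $3\le m_{\rm try}\le D$, any $M_n$, and any depth limit with $d(l)\to\infty$ and $d(l)\le l^{1/8}$ for large $l$. Then the single tree is weakly consistent, and the forest satisfies
$$EL_n\to0,\qquad \limsup_{n\to\infty}L_n\ge\tfrac12-\varepsilon\quad\text{almost surely}.$$
The same conclusions hold for the squared risk of the regression forest with mean aggregation.

One distribution serves for all these tuning choices, including every logarithmic depth. On that distribution, the same trees form a strongly consistent forest when $q_n=1/\log n$, by Corollary 3.1.

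For nonincreasing rates, a second construction reaches the threshold $1/\log n$.

**Theorem 5.2.** Let $D=m_{\rm try}=3$, $\tau_k\equiv0.9$ and $d(l)=2\lfloor l^{1/10}\rfloor+1$. Suppose that $q_n$ is nonincreasing and $q_n\log n$ is unbounded. Then there is a nondecreasing leaf size $\kappa(l)\sim\eta l^{4/5}$ for which the tree and the forest are weakly consistent, but the forest has $\limsup L_n\ge\frac12-3\eta$ almost surely, for every $M_n$.

These two theorems, together with Section 3, give the following.

**Corollary 5.1.** Consider the statement that bagging makes every weakly consistent CART tree strongly consistent. For nonincreasing rates, it is true if and only if $q_n=O(1/\log n)$. If $m_n$ is a power of two for large $n$, it is true if and only if (3.2) holds. It is false for every schedule with $q_n\log\log n\to\infty$.

## 6. Conclusion

This article establishes the following.

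1. Under voting or median aggregation, bagging makes every weakly consistent rule strongly consistent exactly when (3.1) holds. The necessary reduction in sample size is a factor of order $\log n$ for nonincreasing rates, and of order $\log\log n$ for the best schedules.
2. For mean aggregation of unbounded regressors, the exact condition is (4.1). Among power laws, the critical bag size is $n^{2/3}$.
3. Weak and strong consistency are different properties of Breiman's forest, and CART trees attain both logarithmic thresholds.

The forest counterexamples use discrete features, a depth limit and $m_{\rm try}\ge3$. They do not concern the multinomial splits of [2]. We do not know whether the same separation occurs for fully grown trees.

## Appendix

We use three standard facts repeatedly.

- **DKW inequality** [20]. The empirical distribution function of $l$ i.i.d. real variables is at uniform distance more than $\delta$ from the true one with probability at most $2e^{-2l\delta^2}$.
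- **Summable exceptions.** If $a_j\ge0$ and $\sum_ja_jP(B_j)<\infty$, then $a_jP(B_j\mid D_{n_j})\to0$ almost surely.
- **Slow choice.** Suppose $a_j(s)\ge0$ and $\sum_ja_j(s)=\infty$ for every positive integer $s$. Then $\sum_ja_j(s_j)=\infty$ for some nondecreasing integers $s_j\to\infty$, growing as slowly as we wish. To construct them, keep each value until the partial sum has increased by at least one.

**The proof of Lemma 3.1.**

Let $N_1,N_2$ be independent Poisson variables with means $m=m_n$ and $n-m\ge n/2$. Then
$$b_n(l)=P(N_1=l)\,\frac{P(N_2=n-l)}{P(N_1+N_2=n)} .$$
By Stirling's formula, the fraction is bounded by an absolute constant.

Put $a=j^2$ and $b=(j+1)^2$, and write $m=a^\theta b^{1-\theta}$. The Poisson mass functions satisfy
$$p_m(l)=p_a(l)^\theta p_b(l)^{1-\theta}e^{\theta a+(1-\theta)b-m}.$$
The last exponent is the error of linear interpolation of $e^x$ on $[\log a,\log b]$. It is at most $b\log^2(b/a)/8\le2$. Hence $p_m\le2e^2\pi_j$. □

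**The proof of Lemma 3.2.**

Put $u=\lfloor\nu/l\rfloor\ge\nu/(2l)$. The statistic $V_\nu$ is an average, over permutations of the sample, of means of $u$ independent copies of $h$. The sequence $(V_n)_{n\ge\nu}$ is a reverse martingale.

For (a), Jensen's inequality gives $Ee^{tuV_\nu}\le(1+\delta e^t)^u$ for $t\ge0$. By Doob's inequality, the probability in question is at most $e^{-tu\varepsilon}(1+\delta e^t)^u$. Take $e^t=1/\delta$. The case $\delta=0$ is trivial.

For (b), Jensen's inequality gives $E\|V_\nu-Eh\|^2\le E\|h\|^2/u$. Now apply Doob's $L^2$ inequality. □

**The proof of Lemma 3.3.**

Let $U_{n,l}$ be the U-statistic whose kernel is $\varphi_l$ averaged over its randomness. Then
$$U_n:=E[\varphi(\mathrm{bag})\mid D_n]=\sum_{l\le n}b_n(l)U_{n,l}.$$

Condition (3.1) forces $r_j\to\infty$. Consider a nonempty window with $r_j\ge2$, and let $\nu_j$ be its smallest element. Since $n=m_n/q_n$, we have $\nu_j\ge j^2r_j$. By Lemma 3.1, every $n$ in this window satisfies
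$$U_n\le C_0V_{n,j}+C_0\pi_j(\{l>2j^2\}),\qquad V_{n,j}=\sum_{l\le2j^2}\pi_j(l)U_{n,l}.$$
The second term tends to zero as $j\to\infty$.

The statistic $V_{n,j}$ is a U-statistic of order $2j^2$. Its kernel lies in $[0,1]$ and has mean $\delta_j\to0$. By Lemma 3.2(a), for all large $j$,
$$P\Big(\sup_{n\ge\nu_j}V_{n,j}>\varepsilon\Big)\le(2\delta_j^\varepsilon)^{r_j/4}\le e^{-cr_j}.$$
The Borel–Cantelli lemma gives $U_n\to0$ almost surely.

Given the data, the same exponential bound shows that the average over $M_n$ bags exceeds $\varepsilon$ with probability at most $(2U_n^\varepsilon)^{M_n}$. If $\liminf M_n/\log n>0$, this is eventually less than $n^{-2}$. A second use of Borel–Cantelli finishes the proof. □

**The proof of Lemma 3.4.**

Fix $j\ne j'$ and condition on the independent indicators $1\{Z_i\in A_j\}$. The indicator of $E_j$ is a nondecreasing function of them, and the conditional probability of $E_{j'}$ is a nonincreasing function of them. By Harris's inequality, $P(E_j\cap E_{j'})\le P(E_j)P(E_{j'})$.

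Thus $\sum_{j\le J}1_{E_j}$ has variance at most its mean, and the mean tends to infinity. By Chebyshev's inequality and monotonicity, the sum tends to infinity almost surely. □

**The proof of Theorem 3.1.**

*1 implies 2.* Let $\Delta(x,y)=\max_kP(Y=k\mid X=x)-P(Y=y\mid X=x)$. The winning class has at least a share $1/K$ of the votes. Its value of $\Delta$ is therefore at most $K$ times the average value over the members. Integrating over $x$ gives
$$\text{excess error of the vote}\ \le\ K\times\text{average excess error of the members}. \tag{A.1}$$
Apply Lemma 3.3 with $\varphi_l$ equal to the realized excess error of $g_l$. This proves statement 2 and the claim about realized errors.

Statement 2 clearly implies statement 3. It remains to construct the counterexample when (3.1) fails.

*Preparation.* Use only the indices $j\ge2$ with $r_j\le j^2$. The other indices contribute a finite amount to the series, so it still diverges for every $c$. Let $n_j$ attain the minimum defining $r_j$. Let $s_j\to\infty$ be nondecreasing integers with $1\le s_j\le j/2$, to be chosen below.

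Call $j$ *active* for the sample size $l$ if $|\sqrt l-j|\le s_j$. Active indices satisfy $2\sqrt l/3\le j\le2\sqrt l$. Put $s_*=\min\{s_j:j\ge2\sqrt l/3\}$. Then, as $l\to\infty$,
$$\sum_{j\text{ active}}\frac{l}{s_j^2j^2}\le\frac94\sum_{j\in\mathbb Z}\frac1{\max(s_*,|j-\sqrt l|)^2}=O(1/s_*)\to0. \tag{A.2}$$
A bag from $D_{n_j}$ has a size $N$ with $E(\sqrt N-\sqrt{m_{n_j}})^2\le1$. Hence $j$ is active for that bag with probability tending to one.

Call a nonempty sample of size $l$ *flat* if the empirical distribution function of its first feature is within $l^{-1/4}$ of the uniform one on $[0,1]$. The DKW inequality gives two facts.

- If the first feature is not uniform, a sample of size $l$ is flat with probability exponentially small in $l$.
- If it is uniform, a bag from $D_{n_j}$ fails to be flat with probability exponentially small in $j$. Its conditional probability of failing is then $o(j^{-2})$ almost surely.

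*The rule.* Choose disjoint intervals $A_j\subset[0,1]$ of lengths $1/(2s_j^2j^2)$. A sample raises an *alarm* if it is flat and some first feature lies in $A_j$ for an active $j$. Take any weakly universally consistent classifier [19], and change its prediction to class 2 whenever there is an alarm.

Under every distribution the probability of an alarm tends to zero. For a uniform first feature this follows from (A.2), and otherwise it follows from the flatness requirement. The modified rule is therefore weakly universally consistent.

*Failure.* Let $X$ be uniform on $[0,1]^D$ and $Y\equiv1$. Let $E_j$ be the event that at least $u_j=s_j\lceil r_j\rceil$ points of $D_{n_j}$ have their first feature in $A_j$.

Since $n_j\ge j^2r_j$, the sample contains $u_j$ disjoint groups of size at least $j^2/(4s_j)$. Each group meets $A_j$ with probability at least $1/(16s_j^3)$. Hence
$$P(E_j)\ge\exp\{-2s_j\log(16s_j^3)\,r_j\}.$$
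A slow choice of $s_j$ makes the sum of these bounds diverge. By Lemma 3.4, infinitely many $E_j$ occur almost surely.

On $E_j$, a bag misses $A_j$ with conditional probability at most $e^{-s_j}$. Along these indices the conditional probability of an alarm thus tends to one. By Markov's inequality, so does the conditional probability that more than half of the members vote for class 2. Hence $\limsup L_n=1$. □

**The proof of Corollary 3.1.**

(a) If $q_n\le C/\log n$, then $r_j\ge(2\log j)/C$, because $n\ge j^2$ in window $j$. So (3.1) holds.

Now let $q_n$ be nonincreasing. Then $m_1\le1$ and $m_{n+1}\le m_n+1$, so every window $j\le\sqrt{m_n}$ is visited by time $n$. Each such window has $r_j\le1/q_n$. Thus
$$\sum_je^{-cr_j}\ge\lfloor\sqrt{nq_n}\rfloor e^{-c/q_n}.$$
Along a subsequence on which $q_n\log n\to\infty$, the right side equals $n^{1/2-o(1)}$.

(b) Let $n_j$ attain $r_j$, and ignore finitely many windows. The windows with $2^i\le n_j<2^{i+1}$ have distinct values $m_{n_j}=2^a$ with $a\le i$. For each of them, $r_j\ge\max(\rho_i,2^{i-a})$. Hence
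$$\sum_je^{-2cr_j}\le\sum_ie^{-c\rho_i}\sum_{u\ge0}e^{-c2^u}<\infty.\qquad\square$$

**The proof of Theorem 4.1.**

Let $a$ be the average of $\min(1,\|\hat f-f\|^2)$ over the members $\hat f$, and suppose $a\le1/4$. Then at most a quarter of the members have $\|\hat f-f\|>1$.

At each $x$, at least half of the members are at least as far from $f(x)$ as the median is. So at least a quarter of the members have this property and also satisfy $\|\hat f-f\|\le1$. Integrating over $x$ gives $\|\mathrm{median}-f\|^2\le4a$. Under (3.1), Lemma 3.3 shows that $a\to0$ almost surely.

For necessity, take a weakly universally consistent local averaging regressor [19]. Add 1 to its prediction whenever the alarm of Theorem 3.1 is raised. The rule remains weakly universally consistent. For uniform $X$ and $Y\equiv0$, the median equals 1 everywhere for infinitely many $n$, almost surely. □

**The proof of Theorem 4.2.**

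*Sufficiency.* Put $B=\sup_lE\|f_l-f\|^2$. Let $U_{n,l}$ be the $L^2$-valued U-statistic whose kernel is $f_l-f$ averaged over its randomness. The ensemble $\bar f_n$ satisfies $\bar f_n-f=\sum_lb_n(l)U_{n,l}$. By convexity,
$$\|\bar f_n-E\bar f_n\|^2\le\sum_{l\le n}b_n(l)\|U_{n,l}-EU_{n,l}\|^2 .$$
The term $l=0$ vanishes. Apply Lemma 3.1, and Lemma 3.2(b) with $\nu=\max(\nu_j,l)$, where $\nu_j\ge j^2r_j$ is the smallest element of window $j$. For large $j$ this gives
$$E\max_{n\text{ in window }j}\|\bar f_n-E\bar f_n\|^2\le\frac{8C_0B}{\nu_j}\sum_ll\,\pi_j(l)\le\frac{32C_0B}{r_j}.$$
These bounds are summable, so $\|\bar f_n-E\bar f_n\|\to0$ almost surely. Finally,
$$\|E\bar f_n-f\|^2\le E\|\bar f_n-f\|^2\le\sum_lb_n(l)E\|f_l-f\|^2 .$$
The left side tends to zero if either the ensemble or the base rule is weakly consistent.

*Necessity.* Suppose $\sum1/r_j=\infty$. We use the preparation in the proof of Theorem 3.1. Discarding the indices with $r_j>j^2$ again preserves divergence. Choose $s_j$ slowly enough that $\sum1/(s_j^4r_j)=\infty$. Take disjoint intervals $A_j\subset[0,1]$ of lengths $1/(2s_j^4n_jr_j)$.

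Start from a weakly universally consistent local averaging regressor. On a flat sample, add to its prediction the largest value of $s_jr_j$ among the active $j$ for which some first feature lies in $A_j$. Add nothing if there is no such $j$.

If the first feature is uniform, the added term has second moment at most
$$\sum_{j\text{ active}}\frac{l\,r_j}{2s_j^2n_j}\le\sum_{j\text{ active}}\frac l{2s_j^2j^2}\to0 .$$
Otherwise, the added term is polynomially bounded in $l$ and is nonzero with exponentially small probability. So the rule is weakly universally consistent.

Let $X$ be uniform and $Y\equiv0$. The sample $D_{n_j}$ meets $A_j$ with probability at least $1/(4s_j^4r_j)$. By Lemma 3.4, this happens infinitely often.

For such a $j$, fix one observation in $A_j$. A bag contains it with probability $1/r_j$, and given this, $j$ is active with probability $1-o(1)$. The bag fails to be flat with conditional probability $o(j^{-2})=o(1/r_j)$. All predictions are nonnegative, so $\bar f_{n_j}\ge(1-o(1))s_j$ everywhere. The risk is therefore almost surely unbounded. □

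**The proof of Lemma 5.1.**

Write $w=w_k$, $\sigma=\sigma_k$ and $W=W_t$. A cut on $1/T$ splits off a set $A=\{t\le T\le u\}$, or the union of all these sets. Put $p=P(A)$ and $S=E[Y-\eta;A]$. Then $p\le5\eta$ and $W-p\ge0.975$.

If $t$ is odd, the node has mean $\eta$ and $|S|\le\sigma$. By (5.1),
$$H^2\le\frac{\sigma^2W}{p(W-p)},$$
with equality for the head cut, where $p=2w$. Every other such cut has $p\ge3w$, so its squared gain is at most $(2/3)h_t^2/0.975<0.83^2h_t^2$.

If $t$ is even, the node has mean $\eta+\sigma/W$ and $0\le S\le\sigma$. Hence $|S-p\sigma/W|\le\sigma(W-p)/W$, and
$$H^2\le\frac{\sigma^2(W-p)}{pW},$$
with equality for the head cut, where $p=w$. Thus $h_t^2=\eta^2w^2W_{2k+1}/W$. Every other such cut has $p\ge w+2w_{k+1}\ge3w/2$, so its squared gain is at most $2h_t^2/3$. The two formulas for $h_t$ also give (a).

Put $v=E[X^{(2)};R_t]$. It equals $\tau_k\eta w\sqrt{W_{2k+1}}$ for even $t$, and $0$ for odd $t$. We have $YX^{(1)}=X^{(2)}$, $YX^{(2)}=X^{(1)}$ and $E[X^{(1)};R_t]=0$. Therefore the cuts on $X^{(1)}$ and $X^{(2)}$ have squared gains
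$$\frac{v^2}W\qquad\text{and}\qquad\frac{\bar y_{R_t}^2v^2W}{W^2-v^2},$$
respectively. Since $|\bar y_{R_t}|\le2\eta$, this proves (b) and (c).

For (d), let $\delta=|Q-P|\le w/8$. Let $p'\ge w$ be the smaller of the two masses in a cut. In the second formula of (5.1), the first factor is at most $2p'$ and changes by $O(\delta)$. The second factor is $O(p'^{-1/2})$ and changes by a relative amount $O(\delta/p')$. The gain thus changes by $O(\delta/\sqrt w)$, with an absolute constant. By (a), it suffices that $\delta$ be a small multiple of $\eta w^{3/2}=\eta^{5/2}k^{-3}$. □

In the last two proofs, a nonempty bag of size $l$ with empirical measure $Q$ is called *regular* if $|Q-P|\le l^{-2/5}$. Order the support by the signs first and then by $T$. The DKW inequality, applied twice in the case of the bootstrap, shows that a bag of size $l$ is irregular with probability at most $4\exp(-l^{1/5}/8)$.

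The support is countable and $Y$ is a function of $X$. To prove that a tree is weakly consistent, it is therefore enough to show that each fixed support point lies in the bag and in a pure leaf with probability tending to one. Weak consistency of the forest then follows from (A.1), or from Jensen's inequality in regression.

**The proof of Theorem 5.1.**

Choose $\eta\le\min(\varepsilon/3,1/200)$. For a set $\mathcal T$ of positive integers, let $P_{\mathcal T}$ be the distribution with $\tau_k=1\{k\in\mathcal T\}$. We show that every infinite $\mathcal T$ gives weak consistency, and that a sufficiently sparse one does not give strong consistency.

*Step 1: the ties.* For $k\in\mathcal T$, let $F_k(Q)$ be the gain of the $X^{(1)}$ cut minus the gain of the head cut in $R_{2k}$. Then $F_k(P)=0$. Near $P$, the function $F_k$ is a smooth function of eight cell probabilities. So
$$F_k(Q)=E_Q\phi_k+O_k(|Q-P|^2) \tag{A.3}$$
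for a bounded function $\phi_k$ with $E_P\phi_k=0$.

When $\bar y_A>\bar y_B$, the gradient of the gain (5.1) at $P$ is, up to an additive constant,
$$\sqrt{\frac{P(A)P(B)}{P(R)}}\left[\frac{(Y-\bar y_A)1_A}{P(A)}-\frac{(Y-\bar y_B)1_B}{P(B)}\right]+\frac{H_P}2\left[\frac{1_A}{P(A)}+\frac{1_B}{P(B)}-\frac{1_R}{P(R)}\right].$$
For both cuts, the second term has $L^2(P)$ norm $O(\sqrt{w_k})$, by Lemma 5.1(a). Evaluating the first term gives
$$\phi_k=\psi-e_k+\xi_k,\qquad\|\xi_k\|_{L^2(P)}\to0\quad(k\to\infty), \tag{A.4}$$
where
$$\psi=\frac{(Y-\eta)X^{(1)}1\{T=\infty\}}{\sqrt{P(T=\infty)}},\qquad e_k=\frac{(Y-E[Y\mid T=2k])1\{T=2k\}}{\sqrt{w_k}} .$$
The functions $e_k$ are centered and orthogonal, and their variances tend to $1-\eta^2$. Let $G$ be the centered Gaussian process on $L^2(P)$ with covariance $\mathrm{Cov}_P$.

*Step 2: an infinite $\mathcal T$ gives weak consistency.* Fix $k_0$. Every draw of three or more features contains a copy of $1/T$. By Lemma 5.1, with probability tending to one the tree takes head cuts through $R_{2k_0}$, unless it first cuts on $X^{(1)}$ at some $R_{2k}$ with $k\in\mathcal T$.

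Once an item has been split off, at most two more cuts make its nodes pure. After a cut on $X^{(1)}$, the label equals $\pm X^{(2)}$ in each descendant. At every impure descendant, $X^{(2)}$ is drawn with probability at least $m_{\rm try}/D$, and any best cut then has pure children. Since $d(l)\to\infty$, this handles every fixed point outside the core. It also handles the core, provided that the tree cuts on $X^{(1)}$.

Generate the feature draws in advance, and let $I_k$ indicate that $X^{(1)}$ is drawn at $R_{2k}$. These indicators are i.i.d. and independent of the bag. By (A.3), the finite-dimensional laws of $\sqrt l\,F_k(Q)$ converge to those of $G(\phi_k)$ for i.i.d. samples, and to those of $\sqrt2\,G(\phi_k)$ for bootstrap samples. So the probability of passing $R_{2k_0}$ without a cut on $X^{(1)}$ has limit superior at most
$$P\big(G(\phi_k)\le0\text{ for all }k\in\mathcal T\text{ with }k\le k_0\text{ and }I_k=1\big). \tag{A.5}$$

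Take an infinite subset of $\mathcal T$ on which $\sum\|\xi_k\|^2<\infty$. Along it, $G(\xi_k)\to0$ almost surely. The pairs $(G(e_k),I_k)$ are independent, so $-G(e_k)$ is almost surely unbounded above along those indices with $I_k=1$. By (A.4), the probability (A.5) tends to zero as $k_0\to\infty$. This proves weak consistency.

*Step 3: a finite $\mathcal T$ traps almost all trees infinitely often.* Call a bag of size $l$ *trapping* if it contains all four core points and, for every $t\le l^{1/8}+1$, the node $R_t$ has positive mean label and its unique best cut is the head cut. This is a property of the bag alone. For large $l$, every tree allowed in the theorem predicts a positive value throughout the core when grown on a trapping bag.

Let $\gamma_n$ be the conditional probability, given $D_n$, that a bag is trapping. We claim that for every finite nonempty $\mathcal T$,
$$\limsup_n\gamma_n=1\quad\text{almost surely under }P_{\mathcal T}. \tag{A.6}$$
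For the bootstrap, read $q_n=\rho_i=1$ and $m_n=n$ below. Inequalities between vectors are meant coordinatewise.

Let $\chi$ be the signed measure giving mass $x^{(2)}/4$ to each core point $x$. Adding a small multiple of $\chi$ to $P$ leaves the laws of $(T,Y)$ and $(T,X^{(1)})$ unchanged. It increases the quantity $v$ in the proof of Lemma 5.1 at unit rate. Hence
$$\mathrm{Cov}_P(\phi_k,d\chi/dP)=W_{2k}^{-1/2}>0\qquad(k\in\mathcal T).$$
Regressing the $G(\phi_k)$ on $G(d\chi/dP)$ shows that, for every $a$, there is positive probability that $G(\phi_k)<-a$ for all $k\in\mathcal T$.

Put $S_n=(\sum_{u\le n}\phi_k(Z_u))_{k\in\mathcal T}$, and fix $\lambda\ge1$. Let $n_i\in[2^i,2^{i+1})$ attain $\rho_i$. Let $\mathcal F_i=\sigma(D_{2^{i-1}})$, and define
$$E_i=\{S_{n_i}\le-\lambda\sqrt{n_i\rho_i}\},\qquad B_i=\{S_{2^{i-1}}\le\lambda\sqrt{n_i}\}.$$
By Chebyshev's inequality, $P(B_i)\ge1-C/\lambda^2$. Here and below, $C$ does not depend on $i$ or $\lambda$.

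Divide the observations with indices in $(2^{i-1},n_i]$ into $\lceil\rho_i\rceil$ nearly equal groups. For large $i$, each group has size at least $n_i/(4\lceil\rho_i\rceil)$, which tends to infinity. By the central limit theorem, there is $p=p(\lambda)\in(0,1)$ such that each group's sum is at most $-4\lambda\sqrt{\text{size}}$ with probability at least $p$. If this happens in all groups, their total is at most $-2\lambda\sqrt{n_i\rho_i}$. Therefore, for large $i$,
$$P(E_i\mid\mathcal F_i)\ge p^{2\rho_i}1_{B_i}.$$

Since (3.2) fails, there is a set $I$ of indices of one parity, all with $\rho_i\le i$, such that $\sum_Ip^{2\rho_i}=\infty$. The random series $\sum_Ip^{2\rho_i}1_{B_i}$ diverges with probability at least $1-C/\lambda^2$. Otherwise it would be bounded on an event of probability greater than $C/\lambda^2$, whereas its integral over any such event is infinite.

We have $E_i\in\mathcal F_{i+2}$. Lévy's conditional Borel–Cantelli lemma now shows that infinitely many $E_i$ with $i\in I$ occur, with probability at least $1-C/\lambda^2$.

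For $i\in I$ put $m=m_{n_i}\ge2^i/i$. By summable exceptions, almost surely the conditional probability that the bag is regular and has size in $[m/2,2m]$ tends to one along $I$.

On $E_i$, the sum of each $\phi_k$ over the bag has conditional mean at most $-\lambda\sqrt m$ and conditional variance at most $Cm$. So with conditional probability at least $1-C/\lambda^2$, all these sums are at most $-\lambda\sqrt m/2$. For such a bag, if it is regular and has size in $[m/2,2m]$, (A.3) gives
$$F_k(Q)\le-\frac\lambda{4\sqrt m}+O(m^{-4/5})<0\qquad(k\in\mathcal T).$$
Since $3/8<2/5$, Lemma 5.1(d) settles every other comparison for $t\le l^{1/8}+1$. The node means are at least $\eta-o(1)$. The bag is therefore trapping.

We have shown that $\limsup\gamma_n\ge1-C/\lambda^2$ with probability at least $1-C/\lambda^2$. Letting $\lambda\to\infty$ proves (A.6).

*Step 4: the choice of $\mathcal T$.* Start with $k_1=1$. Given $\mathcal T_i=\{k_1,\dots,k_i\}$, use (A.6) to choose $N_i$ such that
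$$P_{\mathcal T_i}\Big(\max_{i\le n\le N_i}\gamma_n>1-1/i\Big)\ge1-2^{-i}.$$
Then choose $k_{i+1}>k_i$ with $N_iP(2k_{i+1}-1\le T<\infty)\le2^{-i}$.

Let $\mathcal T=\{k_1,k_2,\dots\}$. The laws of $D_{N_i}$ under $P_{\mathcal T}$ and $P_{\mathcal T_i}$ differ by at most $2^{-i}$ in total variation. By Borel–Cantelli, $\limsup\gamma_n=1$ almost surely under $P_{\mathcal T}$. Step 2 gives weak consistency under the same distribution.

The core points with label $-1$ have total mass at least $(1-5\eta)(1-\eta)/2\ge\frac12-3\eta$. Along a subsequence on which $\gamma_n\to1$, the vote misclassifies them with conditional probability tending to one. In regression, the conditional mean prediction at these points is at least $-o(1)$, so the squared risk has the same lower bound. □

**The proof of Theorem 5.2.**

Put $\Lambda_j=(j+1)^{10}$ and $\beta_j=\Lambda_jw_j\sim\eta j^8$. Let $\lambda_j\to\infty$ be nondecreasing with $1\le\lambda_j\le j$, to be chosen below. For $j^{10}\le l<\Lambda_j$ we have $d(l)=2j+1$, and we set
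$$\kappa(l)=\kappa_j=\big\lceil\beta_j+\lambda_j\sqrt{\beta_j}\,\big\rceil .$$
This leaf size is nondecreasing and asymptotic to $\eta l^{4/5}$.

*The tree on a regular bag.* Let $j$ be large, and consider a regular bag with $j^{10}\le l<\Lambda_j$. Then $|Q-P|\le j^{-4}$, so Lemma 5.1(d) applies for all $k\le j+1$. Each item count differs from its expectation by $O(j^6)$. In particular, each odd item up to $2j+1$ has more than $\kappa_j$ points, and so does each core point. By Lemma 5.1, the tree behaves as follows.

- At $R_t$ with $t\le2j+1$ odd, it takes the head cut.
- At $R_t$ with $t\le2j$ even, it takes the head cut if item $t$ has at least $\kappa_j$ points. Otherwise it cuts on $X^{(1)}$, because $0.89>0.84$. The next cuts then give pure leaves at depth at most $2j+1$.

*Weak consistency.* The count of item $2j$ has mean and variance at most $\beta_j$. It is therefore below $\kappa_j$ with probability at least $1-\lambda_j^{-2}$. In that case the core points of a regular bag end in pure leaves. Any fixed item is split off and resolved by two further cuts with probability tending to one, since $\kappa(l)=o(l)$. So the tree is weakly consistent.

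*Failure of strong consistency.* Let $n_j$ be the first $n$ with $m_n\ge\Lambda_j-j^{11/2}$, and write $\tilde q_j=q_{n_j}$. Since $m_{n+1}\le m_n+1$, the overshoot is at most one. The size of a bag from $D_{n_j}$ has standard deviation $O(j^5)$. It therefore lies in $[\Lambda_j-2j^{11/2},\Lambda_j)$ with probability tending to one. By summable exceptions, the conditional probability of regularity also tends to one almost surely.

In such a regular bag, every item $2k$ with $k<j$ has at least $\beta_j(1+2/j)-O(j^6)>\kappa_j$ points. If item $2j$ also has at least $\kappa_j$ points, then $R_{2j+2}$ is a leaf, and the tree predicts $+1$ throughout the core.

Let $N_j$ be the count of item $2j$ in $D_{n_j}$, and put
$$E_j(\lambda)=\Big\{N_j\ge n_jw_j+3\lambda\sqrt{n_jw_j/\tilde q_j}\Big\}.$$
Fix $\lambda$, and divide $D_{n_j}$ into $\lceil1/\tilde q_j\rceil$ nearly equal groups. The expected count of item $2j$ in each group tends to infinity. By the central limit theorem, there is $p=p(\lambda)\in(0,1)$ such that a group's count exceeds its mean by $6\lambda\sqrt{\text{mean}}$ with probability at least $p$. If this happens in all groups, then $E_j(\lambda)$ occurs. Hence $P(E_j(\lambda))\ge p^{2/\tilde q_j}$ for large $j$.

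Take $n$ along a subsequence on which $q_n\log n\to\infty$. There are $n^{1/10-o(1)}$ indices $j$ with $\Lambda_j\le m_n$. Each has $n_j\le n$, and so $p^{2/\tilde q_j}\ge p^{2/q_n}=n^{-o(1)}$. Thus $\sum_jP(E_j(\lambda))=\infty$ for every $\lambda$. Make a slow choice of $\lambda_j$ with $\sum_jP(E_j(\lambda_j))=\infty$. By Lemma 3.4, infinitely many of the events $E_j(\lambda_j)$ occur almost surely.

We have $m_{n_j}w_j=\beta_j-O(j^{7/2})$ and $\sqrt{\beta_j}\asymp j^4$. On $E_j(\lambda_j)$, for large $j$, the count of item $2j$ in a bag is therefore conditionally binomial with mean
$$\tilde q_jN_j\ge\beta_j+2\lambda_j\sqrt{\beta_j}.$$
By Chebyshev's inequality, it is at least $\kappa_j$ with conditional probability $1-O(\lambda_j^{-2})$.

Along these indices, the conditional probability that a tree predicts $+1$ throughout the core tends to one. As in the previous proof, $\limsup L_n\ge\frac12-3\eta$ almost surely. □
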